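# Conservative Planning with Reverse Models: exp(Θ̃(√H)) Simulator Calls under Constant Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline preference-based reinforcement learning (PbRL) aims to compete with every policy covered by the data without fitting a value function. We determine how the cost of doing so grows with the horizon $H$. Models are accessed by sampling, rewards are additive with total in $[0,1]$, and coverage means a bound $C$ on the comparator's state–action density ratio. Fix $C\ge 2$ and an accuracy $\epsilon\le 1/32$. A planner that only simulates forward needs $\exp(\Omega(H))$ calls. If it can also sample predecessors under the behavior policy, then $\exp(\widetilde\Theta(\sqrt H))$ calls are necessary and sufficient.

The upper bound comes from **B**idirectional **C**onservative **P**lanning (BCP), which makes $\exp(\widetilde O(\sqrt{CH}\,\epsilon^{-3/2}))$ calls however many states and actions there are. Suppose the behavior policy is Markov and the reward, transition, behavior and reverse models are realizable in finite classes. Then BCP runs on maximum likelihood estimates from polynomially many trajectories, with no confidence set, planning oracle or value class. We also prove two conditional lower bounds for models given as programs.

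## 1 Introduction

Offline PbRL learns a policy from logged trajectories and comparisons between them. Logged data rarely cover every policy, so the standard goal is to compete with any single policy that they do cover. Pessimism achieves this statistically [Uehara & Sun, 2022; Zhan et al., 2023], but it requires solving a max–min planning problem. APPO [Kang & Oh, 2025] makes the computation manageable by introducing a class of value functions.

The MCP algorithm [Anonymous] was proposed to obtain tractability under partial coverage from models alone. Its analysis counts iterations. Each iteration optimizes over models and uses exact conditional returns of the current policy, and the cost of computing these is not bounded. Without a value class, the general way to plan in a large model is nested simulation, whose cost is exponential in $H$ [Kearns et al., 2002]. This leaves a basic question open: *does partial coverage make purely model-based planning any cheaper?*

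The answer depends on the direction in which the model can be run. A forward model samples successors of a state. A reverse model samples its predecessors under the behavior policy. It can be fitted to the same logged transitions, and it has been used to augment offline data [Wang et al., 2021]. We prove the following for additive rewards.

- **Forward simulation is exponentially expensive.** It needs $\exp(\Omega(H))$ calls even with exact models, two actions, constant accuracy and an optimal policy of density ratio at most 2 (Theorem 4.4).
- **A reverse model takes the square root of the exponent.** For fixed $C$ and $\epsilon$, BCP uses $\exp(O(\sqrt H\log H))$ calls. Under realizability and a Markov behavior policy, it tolerates inverse-polynomial errors in all learned models (Theorem 4.1, Corollary 4.3).
- **The square root is optimal.** Every planner with both kinds of sampler needs $\exp(\Omega(\sqrt H))$ calls on the same hard instances (Theorem 4.4).

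**Table 1:** Computational requirements. Call counts are for fixed $C\ge2$ and $\epsilon\le1/32$, and for sparse sampling a fixed number of actions.

| Method | Relies on | Sampler calls |
|---|---|---|
| FREEHAND [Zhan et al., 2023] | max–min planning oracle | not bounded |
| MCP [Anonymous] | model optimization and exact evaluation | not bounded |
| Sparse sampling [Kearns et al., 2002] | exact forward sampler | $\exp(\widetilde O(H))$ |
| Any planner (Theorem 4.4) | forward samplers | $\exp(\Omega(H))$ |
| **BCP** (Corollary 4.3) | learned forward and reverse samplers | $\exp(\widetilde O(\sqrt H))$ |
| Any planner (Theorem 4.4) | forward and reverse samplers | $\exp(\Omega(\sqrt H))$ |

To our knowledge, BCP is the first planner that is subexponential in the horizon under constant single-policy concentrability with no structure imposed on the value functions. Its running time is not polynomial, and Theorem 4.4 shows that no sampling-based planner's can be.

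## 2 Preliminaries

**Markov decision processes.** States lie in disjoint countable layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1},\mathcal S_H=\{\bot\}$. States other than $s_0$ and $\bot$ are *interior*. The action set is countable, and $P^\star(\cdot|s,a)$ is supported on the next layer.

The reward of a trajectory is $r^\star(\tau)=\sum_{h<H}r^\star(s_h,a_h)$. Each term lies in $[0,1]$, and $r^\star(\tau)\le1$ on every feasible trajectory. A policy $\pi$ may depend on the history. Its value is $J(\pi)$, and its state–action law at step $h$ is $d_h^\pi$.

**Offline PbRL.** The data are $N$ independent pairs $(\tau^0,\tau^1)$ of independent trajectories of a Markov behavior policy $\mu$. We write $\mu_h=d^\mu_h$. The first $N_0$ pairs carry a label, which favors $\tau^1$ with probability $\Phi(r^\star(\tau^1)-r^\star(\tau^0))$. The link $\Phi$ is known, and $\kappa=1/\inf_{[-1,1]}\Phi'$ is positive and finite.

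**Forward and reverse models.** The forward samplers draw $a\sim\mu(\cdot|s)$ and $s'\sim P^\star(\cdot|s,a)$. For an interior state $s'\in\mathcal S_{h+1}$, the reverse sampler draws from
$$B^\star(s,a|s')=\mathbb P^\mu(s_h=s,\ a_h=a\mid s_{h+1}=s').$$

**Planners.** A planner plays one episode. Before each action, it may call its samplers and evaluate its reward model at any state it has seen, in the episode or in an earlier call. Its cost is the total number of such calls. Its value is its expected return, including the expectation over its own randomness.

Throughout, $c$ denotes an absolute constant that may change from line to line.

## 3 Bidirectional Conservative Planning

### 3.1 Algorithm Formulation

For functions of a transition $(s,a,s')$, define
$$\langle f,g\rangle=\sum_{h<H}\mathbb E^\mu\big[f(s_h,a_h,s_{h+1})\,g(s_h,a_h,s_{h+1})\big],\qquad \|f\|^2=\langle f,f\rangle .$$
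The gradient of a state function $V$ is $\nabla V(s,a,s')=V(s')-V(s)$. Let $G$ be the orthogonal projection onto the closure of the gradients of bounded functions, and let $G^\perp=I-G$.

A covered policy has a density ratio $w^\pi=d_h^\pi/\mu_h$, and $J(\pi)=\langle w^\pi,r^\star\rangle$. Gradients telescope along trajectories, so
$$\langle w^\pi,\nabla V\rangle=V(\bot)-V(s_0)=\langle 1,\nabla V\rangle,\qquad\text{and hence}\qquad G(w^\pi-1)=0. \tag{3.1}$$
We therefore maximize $\langle w,r^\star\rangle$ subject to $G(w-1)=0$ over the closed convex set
$$\mathcal K=\{w:\ w\text{ depends only on }(s,a),\ \ \alpha\le w\le C\}.$$
The cap $C$ supplies the conservatism. The floor $\alpha$ lets us turn an approximate solution into a policy.

Starting from $w_0\equiv1$, the idealized iteration is
$$w_{t+1}=\operatorname{Proj}_{\mathcal K}\big(w_t+\eta G^\perp r^\star-G(v_t+S_t)\big),\qquad v_t=w_t-1,\quad S_t=\sum_{i=1}^tv_i. \tag{3.2}$$
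This is the primal–dual method of Chambolle & Pock [2011] with the dual variable eliminated. Two facts make it useful here.

First, *about $\sqrt H$ iterations suffice*. The count is governed by the product of a primal distance and a dual norm. The primal distance is $\|w^\pi-1\|\le\sqrt{CH}$. The relevant dual point is the temporal-difference residual of the returned policy, whose norm does not grow with $H$ (Lemma B.4).

Second, *each iteration adds only one level of nested simulation*. A **two-way walk** from $s$ flips a fair coin at each step. On heads it moves forward using $\mu$ and $P^\star$. On tails it moves backward using $B^\star$. It stops at $s_0$ or $\bot$. Given a function $z(s,a)$, the walk's **$z$-score** adds $z$ for each pair traversed backward and subtracts $z$ for each pair traversed forward. Expected scores determine $Gz$ (Lemma B.1), and the walk stops within $H^2/4$ steps on average.

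### 3.2 Algorithm Implementation

**Algorithm 1: Bidirectional Conservative Planning (BCP)**

*Input:* data, cap $C$, accuracy $\epsilon$, integers $T,\ell,m$. Set $\alpha=\epsilon/4$, $\eta=\alpha^2T/8$ and $w_0\equiv1$.

1. Compute maximum likelihood estimates $\widehat r,\widehat P,\widehat\mu,\widehat B$. All simulation below uses these models.
2. For $t=0,\dots,T-1$, define the following.
   - $z_t=\eta\widehat r+v_t+S_t$.
   - $b_t$ is the mean of $H^{-1}\sum_hz_t(s_h,a_h)$ over $m$ forward rollouts from $s_0$.
   - $U_t(s)$ is the mean $z_t$-score of $m$ two-way walks from $s$, each cut off after $\ell$ steps.
   - With fresh draws $s'_1,\dots,s'_m\sim\widehat P(\cdot|s,a)$,
$$w_{t+1}(s,a)=\operatorname{clip}_{[\alpha,C]}\Big(w_t(s,a)+\eta\widehat r(s,a)-b_t+U_t(s)-\tfrac1m\textstyle\sum_jU_t(s_j')\Big).$$
3. Let $\bar w=T^{-1}\sum_{t=1}^Tw_t$.
4. At each state $s$ of the episode, draw $a\sim\widehat\mu(\cdot|s)$ and accept it with probability $\bar w(s,a)/C$. Repeat until acceptance. After $m$ rejections, play the last draw.

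We call this planner $\pi^{\rm ALG}$.

**Model estimation (Line 1).** These are ordinary supervised fits. The function classes are not used again.

**Lazy evaluation (Lines 2–3).** Each value $U_t(s)$ or $w_t(s,a)$ is computed recursively when first requested, and is then stored. This has the same law as computing all the tables in advance, independently of the episode. We analyze the latter description.

## 4 Theoretical Analysis

Proofs for this section are in Appendices B and C.

**Definition 1 (Concentrability).** For a comparator $\pi$, let
$$\mathfrak C(\pi)=\sup_{h,s,a}\frac{d_h^\pi(s,a)}{\mu_h(s,a)},\qquad \chi(\pi)=\|w^\pi-1\|^2 .$$
Note that $\chi(\pi)\le(\mathfrak C(\pi)-1)H$. The ratio of *trajectory* laws can be exponential in $H$ even when $\mathfrak C(\pi)=2$.

**Assumption 1 (Realizability).** The reward $r^\star$ belongs to a known finite class $\mathcal R$, whose members are additive and bounded as in Section 2. In each layer, each of $P^\star$, $\mu$ and $B^\star$ belongs to a known class of at most $\mathcal N$ kernels that can be sampled.

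**Theorem 4.1.** *There is an absolute constant $c_0$ such that the following holds in the setting of Section 2 under Assumption 1. Fix $C\ge1$, $\epsilon,\delta\in(0,1)$ and $T\ge1$. Set*
$$\ell=\lceil c_0\log(2CH/\epsilon)\rceil H^2,\qquad m=\lceil c_0C^4H^2\ell^2\epsilon^{-6}\rceil,$$
*and suppose $N\ge c_0C^4H^2\ell^4\epsilon^{-6}\log(6H\mathcal N/\delta)$. With probability at least $1-\delta$ over the data, every $\pi$ with $\mathfrak C(\pi)\le C$ satisfies*
$$J(\pi)-J(\pi^{\rm ALG})\le\frac{3\epsilon}4+\frac{64\,\chi(\pi)}{\epsilon^2T^2}+c\,\kappa C\sqrt{\frac{H\log(2|\mathcal R|/\delta)}{N_0}} .$$
*After Line 1, BCP uses at most $(2CH/\epsilon)^{cT}$ calls, table lookups and arithmetic operations. If Line 1 is replaced by the exact models, then no data are needed and the last term vanishes.*

Only the comparator has to be covered. In particular, there is no analogue of the coefficient $M_P$ in the MCP bound, which measures the coverage of the algorithm's own iterates. The learned forward and reverse models also need not be consistent with each other.

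Taking $\pi=\mu$ gives a guarantee at any computational budget.

**Corollary 4.2 (Safe policy improvement).** *Under the conditions of Theorem 4.1, for any $T\ge1$, with probability at least $1-\delta$,*
$$J(\mu)-J(\pi^{\rm ALG})\le 3\epsilon/4+c\,\kappa C\sqrt{H\log(2|\mathcal R|/\delta)/N_0}.$$

Using $\chi(\pi)\le CH$ gives the main upper bound.

**Corollary 4.3 (Computational and sample complexity).** *Take $T=\lceil16\sqrt{CH}\,\epsilon^{-3/2}\rceil$. With exact models, BCP is within $\epsilon$ of every policy with $\mathfrak C(\pi)\le C$, at cost*
$$\exp\Big(O\big(\sqrt{CH}\,\epsilon^{-3/2}\log(2CH/\epsilon)\big)\Big).$$
*With learned models, under Assumption 1, it is within $2\epsilon$ at the same cost with probability at least $1-\delta$. It suffices to have*
$$N_0=O\big(\kappa^2C^2H\epsilon^{-2}\log(2|\mathcal R|/\delta)\big)$$
*labeled pairs and $\widetilde O(C^4H^{10}\epsilon^{-6}\log(2\mathcal N/\delta))$ further unlabeled pairs.*

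The next theorem shows that the exponent $\sqrt H$ is optimal and that the reverse model is needed to attain it. Below these budgets, a planner can barely improve on the behavior policy.

**Theorem 4.4 (Lower bounds).** *Let $H\ge4$, $n=H-2$ and $\xi\in(0,1]$. Consider a planner that makes at most $Q$ calls to exact forward samplers, reverse samplers and rewards. There is a finite MDP with two actions and uniform $\mu$ such that $J(\mu)=1/2$, some optimal policy has $\mathfrak C(\pi^\star)\le2$ and $J(\pi^\star)\ge9/16$, and the planner's value is at most*
$$\tfrac12+\tfrac\xi4+3(Q+H)^2\exp(-\xi\sqrt n/2).$$
*If the planner makes no reverse calls, the exponential can be replaced by $\exp(-\xi^2n/4)$.*

With $\xi=1/16$, regret at most $1/32$ requires $\exp(\Omega(\sqrt H))$ calls in general. It requires $\exp(\Omega(H))$ calls without a reverse model. The latter applies in particular to any implementation of MCP that accesses its models through forward rollouts, even when the model classes contain only the truth.

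## 5 Explicitly Specified Dynamics

A planner that is given its models as programs could do more than sample from them. Under standard hardness assumptions, two features of Corollary 4.3 remain necessary. Proofs are in Appendix D.

### 5.1 Forward Programs

The code of the forward model cannot replace a reverse model.

**Theorem 5.1.** *Suppose a planner is given polynomial-time programs for $P^\star,\mu,r^\star$, and has regret at most $1/16$ whenever an optimal policy satisfies $\mathfrak C(\pi^\star)\le13$. If one-way permutations exist, the planner cannot run in polynomial time. If some efficiently computable permutation of $n$ bits cannot be inverted with probability $1/2$ in time $2^{o(n)}$, the planner cannot run in time $2^{o(H)}$ times a polynomial in the input length.*

### 5.2 Forward and Reverse Programs

The exponent cannot be improved to $H^{1-\Omega(1)}(C/\epsilon)^{o(1)}$.

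**Theorem 5.2.** *Assume the randomized exponential time hypothesis. There is a family of MDPs with descriptions of size $\mathrm{poly}(H)$, efficient programs for $P^\star,\mu,B^\star,r^\star$, and $\mathfrak C(\pi)\le\mathrm{poly}(H)$ for every $\pi$, on which no planner has regret at most $1/(4H)$ in time $2^{o(H)}$.*

## 6 Discussion

At constant coverage and accuracy, sampling-based planning costs $\exp(\widetilde\Theta(\sqrt H))$ with a reverse model and $\exp(\Omega(H))$ without one. The bounds match only in their dependence on $H$. We have not determined the optimal powers of $C$ and $1/\epsilon$ in the exponent.

BCP takes $C$ as an input and needs realizable behavior and reverse models. Its unlabeled sample requirement is much larger than that of methods with a planning oracle.

Additivity of the reward cannot be dropped. With one state per layer and uniform binary actions, every policy has $\mathfrak C(\pi)\le2$, yet a general trajectory reward can hide one good action sequence among $2^H$.

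## References

- Agarwal, Kakade, Krishnamurthy, Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- Anonymous. Toward conservative planning from preferences in offline reinforcement learning. Manuscript.
- Azar, Munos, Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
- Chambolle, Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. JMIV, 2011.
- Christiano, Kelner, Mądry, Spielman, Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
- Doyle, Snell. *Random Walks and Electric Networks*. 1984.
- Foster, Mhammedi, Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.
- Goldberg, Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
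- Huang, Block, Liu, Jiang, Krishnamurthy, Foster. Is Best-of-N the best of them? arXiv:2503.21878, 2025.
- Impagliazzo, Paturi, Zane. Which problems have strongly exponential complexity? JCSS, 2001.
- Jia, Rakhlin, Xie. Do we need to verify step by step? ICML, 2025.
- Kang, Oh. Adversarial policy optimization for offline preference-based reinforcement learning. arXiv:2503.05306, 2025.
- Kearns, Mansour, Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
- Lee, Rao, Srivastava. A new approach to computing maximum flows using electrical flows. STOC, 2013.
- Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
- Lund, Fortnow, Karloff, Nisan. Algebraic methods for interactive proof systems. JACM, 1992.
- Uehara, Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.
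- Wang, Li, Jiang, Zhu, Li, Zhang. Offline reinforcement learning with reverse model-based imagination. NeurIPS, 2021.
- Zhan, Huang, Huang, Jiang, Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.
- Zhan, Uehara, Kallus, Lee, Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

# Appendix

## A Related Work

**Offline PbRL.** Zhan et al. [2023] show that state–action coverage is insufficient for preference feedback under general trajectory distributions. Jia et al. [2025] prove a change-of-measure lemma that removes this obstacle for Markov behavior policies. The reward part of Lemma B.2 is a Hilbert-space version of their idea. Optimizing a capped density ratio is as in Zhan et al. [2022], who use classes of value functions and ratios.

**Coverage and computation.** Huang et al. [2025] and Foster et al. [2025] study the computational role of coverage of a language model's responses. Goldberg & Chen [2018] obtain horizon-independent nesting depth for optimal stopping. Li [2026] proves an $\exp(\Theta(\sqrt H))$ sample complexity for a different problem: learning from resets with a realizable policy class under pushforward concentrability. We use no policy class and require coverage of one policy only.

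**Techniques.** Combining electrical projections with first-order optimization comes from maximum-flow algorithms [Christiano et al., 2011]. The closest is Lee et al. [2013], who combine a flow-space projection and box constraints in an accelerated method. The random-walk formula for potentials is classical [Doyle & Snell, 1984]. Lemma B.4 adapts the total-variance argument of Azar et al. [2013] to a ratio that only approximately satisfies the flow constraints. Recursive evaluation on demand follows Kearns et al. [2002].

## B Technical Proofs for the Upper Bound

**Notation.** We write $\bar v=\bar w-1=S_T/T$ and $\rho=\|G\bar v\|$. A state function $f$ is identified with $(s,a,s')\mapsto f(s)$. The projection onto $\mathcal K$ is $\operatorname{Proj}_{\mathcal K}f=\operatorname{clip}_{[\alpha,C]}\mathbb E[f\mid s,a]$. We use $\|1\|^2=H$ and $\|r^\star\|\le1$.

**Lemma B.1.** *Let $z(s,a)$ be bounded. Let $U(s)$ be the expected $z$-score of the exact two-way walk from $s$, and let $b=\langle z,1\rangle/H$. Then $Gz=\nabla U+b$.*

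*Proof.* The walk's layer index is a simple random walk absorbed at $0$ and $H$. Its mean duration is at most $H^2/4$, so $U$ is bounded. Also $U(s_0)=U(\bot)=0$.

At an interior state $s$, let $\mathbb E_{\rm in}$ average over $(s^-,a)\sim B^\star(\cdot|s)$, and let $\mathbb E_{\rm out}$ average over a forward transition to $s'$. Conditioning on the first step gives
$$2U(s)=\mathbb E_{\rm in}[z+U(s^-)]+\mathbb E_{\rm out}[U(s')-z].$$
Thus $f=z-\nabla U-b$ satisfies $\mathbb E_{\rm in}f=\mathbb E_{\rm out}f$. For bounded $V$ vanishing at $s_0$ and $\bot$, it follows that
$$\langle f,\nabla V\rangle=\sum_{h=1}^{H-1}\mathbb E^\mu\big[V(s_h)(\mathbb E_{\rm in}f-\mathbb E_{\rm out}f)\big]=0.$$
Moreover, $\langle f,1\rangle=0$, and $1$ is the gradient of the layer index. Every bounded state function is such a $V$ plus an affine function of the layer index. Hence $f$ is orthogonal to all gradients, while $\nabla U+b$ is a gradient. ∎

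**Lemma B.2.** *Set*
$$\zeta^2=\frac{cH\log(6H\mathcal N/\delta)}N,\qquad \zeta_R^2=\frac{c\kappa^2\log(2|\mathcal R|/\delta)}{N_0}.$$
*With probability at least $1-\delta$, each of $\widehat P,\widehat\mu,\widehat B$ has total variation error satisfying $\sum_h\mathbb E^\mu[D_{TV}^2]\le\zeta^2$, and $\|G^\perp(\widehat r-r^\star)\|\le\zeta_R$.*

*Proof.* We use the standard likelihood bound [Agarwal et al., 2020, Theorem 21]. If a finite class $\mathcal F$ contains the true conditional law, its maximum likelihood estimate from $k$ independent samples satisfies $\mathbb E D_{TV}^2\le c\log(|\mathcal F|/\delta')/k$ with probability at least $1-\delta'$.

Applying it to each kernel and layer with $\delta'=\delta/(6H)$ gives the first claim. Next put $\Delta=\widehat r-r^\star$. Applying it to the labels with $\delta'=\delta/2$, and using $\Phi'\ge1/\kappa$, gives
$$2\operatorname{Var}^\mu(\Delta(\tau))=\mathbb E(\Delta(\tau^1)-\Delta(\tau^0))^2\le\zeta_R^2 .$$
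Let $V$ be the value function of $\mu$ for the reward $\Delta$. Because $\mu$ is Markov, the successive values of $\Delta+\nabla V$ are martingale differences. They sum to $\Delta(\tau)-V(s_0)$. Therefore
$$\|G^\perp\Delta\|^2\le\|\Delta+\nabla V\|^2=\operatorname{Var}^\mu(\Delta(\tau))\le\zeta_R^2. \qquad∎$$

From now on we fix data for which Lemma B.2 holds. For exact models, $\zeta=\zeta_R=0$.

**Lemma B.3 (Optimization error).** *Suppose (3.2) holds with an error $e_t$ added inside the projection. If $1+v\in\mathcal K$ and $Gv=0$, then*
$$\langle G^\perp r^\star,v-\bar v\rangle+\frac{4\rho^2}{\alpha^2}\le\frac{4\|v\|^2}{\alpha^2T^2}+\frac{C\sqrt H}{\eta T}\sum_{t<T}\|e_t\|.$$

*Proof.* The projection inequality, together with $Gv=0$ and $\|v-v_{t+1}\|\le C\sqrt H$, gives
$$\eta\langle G^\perp r^\star,v-v_{t+1}\rangle+\langle G(v_t+S_t),v_{t+1}\rangle\le\langle v_{t+1}-v_t,v-v_{t+1}\rangle+C\sqrt H\|e_t\|.$$
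The inner product on the right equals
$$\tfrac12\big(\|v-v_t\|^2-\|v-v_{t+1}\|^2-\|v_{t+1}-v_t\|^2\big).$$
Since $S_{t+1}=S_t+v_{t+1}$, the second inner product on the left equals
$$\tfrac12\big(\|GS_{t+1}\|^2-\|GS_t\|^2+\|Gv_t\|^2-\|G(v_{t+1}-v_t)\|^2\big).$$
Drop $\|Gv_t\|^2$, use $\|G(v_{t+1}-v_t)\|\le\|v_{t+1}-v_t\|$, and sum over $t$. As $v_0=S_0=0$, we obtain
$$\eta T\langle G^\perp r^\star,v-\bar v\rangle+\tfrac12T^2\rho^2\le\tfrac12\|v\|^2+C\sqrt H\sum_t\|e_t\|.$$
Divide by $\eta T=\alpha^2T^2/8$. ∎

The next lemma converts the flow violation $\rho$ into lost value. It pays no factor of $H$ on $\rho$, and it does not assume that the resulting policy is covered.

**Lemma B.4 (Policy extraction).** *Let $\bar w\in\mathcal K$ and $\bar\pi(a|s)\propto\widehat\mu(a|s)\bar w(s,a)$. If $\beta:=2C\sqrt H\zeta\le1/2$, then*
$$J(\bar\pi)-J(\mu)\ge\langle G^\perp r^\star,\bar v\rangle-\frac{4\rho^2}{\alpha^2}-\alpha-\beta .$$

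*Proof.* Let $V$ be the true value function of $\bar\pi$, and let $D=r^\star+\nabla V$. Then $|D|\le1$, and the Bellman equation gives
$$\sum_a\widehat\mu(a|s)\,\bar w(s,a)\,\mathbb E[D\mid s,a]=0.$$
Replacing $\widehat\mu$ by $\mu$ changes the left side by at most $2C\,D_{TV}(\widehat\mu(\cdot|s),\mu(\cdot|s))$. By Cauchy–Schwarz,
$$|\langle\bar w,YD\rangle|\le\beta\quad\text{for every state function }Y\text{ with values in }[0,1]. \tag{B.1}$$

Now $\langle1,D\rangle=J(\mu)-J(\bar\pi)$ and $G^\perp D=G^\perp r^\star$. Using (B.1) with $Y=1$,
$$J(\bar\pi)-J(\mu)=\langle\bar v,D\rangle-\langle\bar w,D\rangle\ge\langle G^\perp r^\star,\bar v\rangle-\rho\|D\|-\beta. \tag{B.2}$$

To bound $\|D\|$, take $Y=1-V$. Every feasible transition satisfies $0\le r^\star\le Y(s')$, because total rewards are at most one. Hence
$$(Y(s)-D)^2=(Y(s')-r^\star)^2\le Y(s')^2,$$
which rearranges to $D^2\le2YD+\nabla(Y^2)$. Multiply by $\bar w\ge\alpha$ and apply (B.1):
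$$\alpha\|D\|^2\le2\beta+\langle1,\nabla(Y^2)\rangle+\langle G\bar v,\nabla(Y^2)\rangle\le2+2\rho(\|D\|+1).$$
Here $\langle1,\nabla(Y^2)\rangle\le1$ by telescoping, and $\|\nabla(Y^2)\|\le2\|\nabla V\|\le2(\|D\|+1)$.

Solving this quadratic inequality gives
$$\|D\|\le\frac{2\rho}\alpha+\sqrt{\frac{2+2\rho}\alpha}\le\frac2{\sqrt\alpha}+\frac{3\rho}\alpha.$$
Since $2\rho/\sqrt\alpha\le\alpha+\rho^2/\alpha^2$, we have $\rho\|D\|\le\alpha+4\rho^2/\alpha^2$. Substitute this into (B.2). ∎

**Lemma B.5 (Simulation error).** *The iterates of Algorithm 1 satisfy the hypothesis of Lemma B.3 with*
$$\mathbb E\|e_t\|\le\eta\zeta_R+cTC\,\Gamma,\qquad \Gamma=\ell^2\zeta+\ell\sqrt{H/m}+H^3\,4^{-\ell/H^2}.$$

*Proof.* Condition on $w_0,\dots,w_t$. Then $z_t$ is a fixed function, bounded everywhere by $Z=2TC$. Let $U$ and $b$ be as in Lemma B.1 for $z_t$, and put
$$g=b+\mathbb E_{P^\star}[U(s')\mid s,a]-U(s),\qquad \widehat g=b_t+\tfrac1m\textstyle\sum_jU_t(s_j')-U_t(s).$$
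The projection onto $\mathcal K$ depends only on the conditional mean given $(s,a)$, and $g=\mathbb E[Gz_t\mid s,a]$. So we may take
$$e_t=\eta G^\perp(\widehat r-r^\star)+g-\widehat g.$$
The first term has norm at most $\eta\zeta_R$. There are three sources of error in $U_t-U$.

*Truncation.* From any state, the walk survives $H^2$ steps with probability at most $1/4$. Cutting it off therefore changes the expected score by at most $ZH^24^{-\ell/H^2}$ at each state.

*Sampling.* The standard deviation of $U_t(s)$ is at most $Z\ell/\sqrt m$.

*Model error.* Let $\psi(s)$ be the total variation distance between one exact step and one learned step from $s$, including the action traversed. Set $\psi=0$ at $s_0$ and $\bot$. Lemma B.2 gives $\|\psi\|\le3\zeta/2$.

Let $W$ be the transition operator of the exact walk, killed at $s_0$ and $\bot$. It is an average of two conditional expectations under $\mu$, so it is a contraction for $\|\cdot\|$. Couple the exact and learned walks until they first differ. From $s$, they differ within $\ell$ steps with probability at most $\sum_{k<\ell}W^k\psi(s)$. Their truncated scores differ by at most $2Z\ell$. The resulting bias therefore has norm at most $3Z\ell^2\zeta$.

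Together these give $\mathbb E\|U_t-U\|\le cZ\Gamma$. By Jensen's inequality, the same bound holds for the norm of $\mathbb E_{P^\star}[(U_t-U)(s')\mid s,a]$. Since $|U_t|\le Z\ell$, replacing $\mathbb E_{P^\star}U_t(s')$ by the sample mean under $\widehat P$ adds at most $2Z\ell\zeta+Z\ell\sqrt{H/m}$ in expected norm.

Finally, the exact and learned forward trajectory laws are within $2\sqrt H\zeta$ in total variation. Hence
$$\mathbb E\|b_t-b\|=\sqrt H\,\mathbb E|b_t-b|\le4ZH\zeta+Z\sqrt{H/m}.$$
Summing these bounds proves the lemma. ∎

Each error is measured relative to the iterates actually computed. Errors therefore add across levels in Lemma B.3, and one polynomial sample size serves every level.

**Proof of Theorem 4.1.** Let $v=(1-\alpha)(w^\pi-1)$. Then $1+v\in\mathcal K$ and $\|v\|^2\le\chi(\pi)$. By (3.1), $Gv=0$, and so
$$\langle G^\perp r^\star,v\rangle=(1-\alpha)(J(\pi)-J(\mu))\ge J(\pi)-J(\mu)-\alpha.$$
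The condition on $N$ ensures $\beta\le1/2$. Combining Lemmas B.3 and B.4, the terms in $\rho^2$ cancel:
$$J(\pi)-J(\bar\pi)\le2\alpha+\beta+\frac{4\chi(\pi)}{\alpha^2T^2}+\frac{C\sqrt H}{\eta T}\sum_t\|e_t\|.$$

Line 4 can be coupled with $\bar\pi$ except when some step has $m$ rejections. That event has probability at most $He^{-\alpha m/C}$. Taking expectations and using Lemma B.5 gives
$$J(\pi)-J(\pi^{\rm ALG})\le2\alpha+\frac{64\chi(\pi)}{\epsilon^2T^2}+C\sqrt H\zeta_R+\Big[\beta+\frac{cC^2\sqrt H}{\alpha^2}\Gamma+He^{-\alpha m/C}\Big].$$
For large enough $c_0$, the choices of $\ell$, $m$ and $N$ make the bracket at most $\alpha$. This proves the regret bound.

For the cost, let $Q_t\ge1$ bound the work needed to evaluate $w_t$ and $S_t$ at one pair, given $b_0,\dots,b_{t-1}$. One evaluation at the next level uses $m(m+1)$ walks of length at most $\ell$, so $Q_{t+1}\le cm^2\ell Q_t$. Computing $b_t$ costs at most $cmHQ_t$, and playing the episode costs at most $cmHQ_T$. Both $m$ and $\ell$ are polynomial in $2CH/\epsilon$, so the total is $(2CH/\epsilon)^{cT}$. ∎

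## C Technical Proofs for the Lower Bounds

**Proof of Theorem 4.4.**

*Construction.* Consider a cycle of $K=8n$ positions, written $\{-4n+1,\dots,4n\}$, with goal arc $\mathcal Z=\{-2n+1,\dots,2n\}$. Each interior layer has $KM$ states, where $M$ will be large.

Independently in each layer, assign hidden positions $x(s)$ uniformly at random, subject to having $M$ states per position. Give each state an independent hidden fair sign $\theta(s)$. The actions are $\pm1$, and $\gamma=1/n$.

- From $s_0$, the next state is uniform.
- In layers $1,\dots,H-2$, a *reset* occurs with probability $\gamma$, and the next state is then uniform. Otherwise the next state is uniform among those at position $x(s)+a\theta(s)$.
- The only reward is $\mathbf 1\{x(s)\in\mathcal Z\}$, paid in layer $H-1$.

Under $\mu$, the state in each interior layer is uniform, so $J(\mu)=1/2$.

The reverse kernel follows from Bayes' rule. In layer 1 it returns $s_0$ and a uniform action. In later layers it returns a uniform pair with probability $\gamma$, which we also call a reset. Otherwise it draws a fair sign $\sigma$ and a uniform state $s$ at position $x(s')-\sigma$, and returns $(s,\sigma\theta(s))$.

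*A covered optimal policy.* Count the first transition as a reset, and let $k\le n$ be the number of moves after the last reset. The position just after that reset is uniform. No policy can succeed unless this position is within distance $k$ of $\mathcal Z$.

The following rule succeeds in every such case. After each reset, choose direction $+1$ if $x\le0$ and $-1$ otherwise, and keep moving in that direction until the next reset. Its value is
$$\mathbb E\,\frac{4n+2k}{8n}\ge\frac12+\frac14(1-1/n)^n\ge\frac9{16}.$$
Given the time of the most recent reset, each position–direction pair has probability at most $1/K$. Each interior state–action pair therefore has probability at most $1/(KM)$, which is twice its probability under $\mu$.

This rule observes the resets. The Markov policy with the same conditional law of $a_h$ given $s_h$ has the same state–action marginals, by induction on $h$. That policy is optimal and has $\mathfrak C\le2$.

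*Fresh states.* Run the planner on the random instance. Its calls and its episode produce at most $Q'=Q+H$ interior states. Except with probability $Q'^2/M$, these are all distinct.

We may therefore study an ideal experiment in which every state produced is new, has an uninformative name, and has a fresh sign. In this experiment, a reverse call without a reset draws independent fair signs $a$ and $\theta(s)$, and sets $x(s)=x(s')-a\theta(s)$.

Call a state a *root* if it was produced by a reset or from $s_0$. Every other state inherits the root of the state from which it was produced. Call a state *far* if its root's position is more than $d=\xi n$ from $\mathcal Z$. A uniform position is that far with probability $p\ge1/2-\xi/4\ge1/4$.

Let $E$ be the event that some far state has its own position in $\mathcal Z$. The root of the episode's last interior state has a uniform position, whatever the planner does. Thus the planner's value in the ideal experiment is at most $1/2+\xi/4+\mathbb P(E)$.

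*Bounding $\mathbb P(E)$.* Consider a modified experiment in which far states always report reward zero. The two experiments agree until $E$ occurs, so $E$ has the same probability in both.

The modified experiment can be generated without drawing the signs or positions of far states. When a far state produces a new state, we only need to decide whether the new state is far. If it is not, it is a root whose position is independent of its parent's. If it is, we can postpone deciding whether a reset occurred.

Condition on the planner's transcript and on which states are far. The signs of far states are then independent and fair. Independently of these signs and of one another, the edges by which far states produced far states are resets, each with probability
$$\frac{\gamma p}{1-\gamma+\gamma p}\ge\frac1{4n}.$$

Fix a state and one of its descendants, joined by a path of $j$ such edges. If the path has no reset, its displacement is $\sum_sc_s\theta(s)$, with coefficients fixed by the transcript. Each edge contributes $\pm1$ to one coefficient, and each state meets at most two edges of the path. Hence $\sum_sc_s^2\le2j$.

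By Hoeffding's inequality, the probability that the path has no reset and has displacement exceeding $d$ in absolute value is at most
$$2\exp\Big(-\frac j{4n}-\frac{d^2}{4j}\Big)\le2\exp\Big(-\frac{\xi\sqrt n}2\Big). \tag{C.1}$$
Without reverse calls we have $j\le n$, so the left side of (C.1) is at most $2\exp(-\xi^2n/4)$.

The event $E$ requires such a path, and there are at most $Q'^2$ paths to consider. Apply a union bound, and choose $M$ so large that $1/M$ is below both exponentials. This proves the stated bounds on average over the random instance, and hence for some fixed instance. ∎

## D Technical Proofs for Explicit Dynamics

**Proof of Theorem 5.1.** Let $g$ be an efficiently computable permutation of $\{0,1\}^n$. A state consists of a string $y$, a stack $u$ of bits, and the layer index.

The first transition draws a uniform $x'\in\{0,1\}^n$ and a uniform $j\in\{0,\dots,8n-1\}$. It sets $y=g(x')$ and takes $u$ to be the first $j$ bits of $x=0^nx'00\cdots$.

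There follow $2n$ deterministic moves, each of which pushes $0$, pushes $1$ or pops. Popping an empty stack does nothing. The behavior policy chooses these actions with probabilities $1/6$, $1/6$ and $2/3$. A final reward of one is paid if bits $n+1,\dots,2n$ of the stack exist and are mapped to $y$ by $g$. Thus $H=2n+2$.

Let $\pi^\star$ push successive bits of $x$ if $j<4n$, and follow $\mu$ otherwise. In both cases the first $2n$ bits are correct at the end, so $J(\pi^\star)=1$.

We next bound its coverage. The episodes with $j\ge4n$ contribute at most $\mu_h$ to its marginals. After any number of moves, the other episodes put mass at most $2^{-n}/(8n)$ on each state $(y,x_{1:i})$ with $i<6n$, and no mass elsewhere.

Under $\mu$, the number of pushed bits still on the stack is a reflecting walk started at zero, with upward probability $1/3$ and downward probability $2/3$. Its stationary mass at zero is $1/2$. By monotone coupling, it is zero with probability at least $1/2$ at every time.

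For a move sequence that ends with this count at zero, the net effect is to remove some number $k\le2n$ of initial bits. Starting from $j=i+k<8n$ then yields $(y,x_{1:i})$. So $\mu$ gives this state mass at least $2^{-n}/(16n)$. Every action has probability at least $1/6$, and therefore $\mathfrak C(\pi^\star)\le1+2\cdot6=13$.

A planner with value at least $15/16$ succeeds with probability at least $1/2$ conditionally on $j<n$, an event of probability $1/8$. On that event the stack is initially $0^j$, so the episode can be simulated from $y$ alone. A successful episode reveals $g^{-1}(y)$. Both claims follow. ∎

**Proof of Theorem 5.2.** By the sparsification lemma [Impagliazzo et al., 2001], the hypothesis gives a constant $d$ such that 3SAT on $n$ variables, each occurring at most $d$ times, has no randomized $2^{o(n)}$ algorithm. Arithmetize such a formula as a polynomial $f$ of degree at most $d$ in each variable. The sum of $f$ over $\{0,1\}^n$ is the number of satisfying assignments.

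We encode the sum-check protocol of Lund et al. [1992] over $\mathbb F_q$, for a prime $q\ge2nd$. Let $H=n+1$. A state in layer $h\le n$ is $(t_1,\dots,t_h,v)\in\mathbb F_q^{h+1}$, and initially $v=0$. An action is a polynomial $p$ of degree at most $d$.

For $h<n$, the reward is $H^{-1}\mathbf 1\{p(0)+p(1)=v\}$. The next state is $(t_1,\dots,t_h,t,p(t))$ for a uniform $t$. The last reward is $H^{-1}\mathbf 1\{v=f(t_1,\dots,t_n)\}$.

Let $\mu$ be uniform. Its interior states are uniform, and the $t_i$ are uniform under every policy. Hence $\mathfrak C(\pi)\le q^{d+2}$ for all $\pi$. The reverse sampler at $(t_1,\dots,t_h,t,v')$ draws $v$ uniformly, or sets $v=0$ if $h=0$. It also draws $p$ uniformly subject to $p(t)=v'$.

If the number of satisfying assignments is divisible by $q$, playing the true partial-sum polynomials earns reward one. Otherwise the initial claim $v=0$ is false. A polynomial that passes the check for a false claim differs from the true polynomial, so the next claim is true with probability at most $d/q$. All checks therefore pass with probability at most $nd/q\le1/2$, and every policy has value at most $1-1/(2H)$.

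Running a planner with regret at most $1/(4H)$ for polynomially many episodes distinguishes these two cases. Repeat this for $n+1$ distinct primes of polynomial size. A count between $1$ and $2^n$ cannot be divisible by all of them, so the procedure decides satisfiability. A planner running in time $2^{o(H)}$ would contradict the hypothesis. ∎
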